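# AN ELEMENTARY ERROR BOUND FOR PAIRWISE COMPARISON MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the guarantee of Massimino and Davenport for estimating an $n\times n$ matrix of rating differences from $m$ binary comparisons, when the ratings are nonnegative and sum to at most $\rho$. If no pair is repeated, a deterministic two-line calculation suffices. Taylor's theorem and a scalar tail bound cover repeated pairs as well, and improve the rate by a factor of $\sqrt{n/\log n}$. The original statement asserts absolute constants for every $\rho$, which is false; its proof yields a constant of order $e^\rho$. Both of our arguments improve on that constant. We also establish the statement with absolute constants for exactly those growth rates of $\rho$ for which it is true.

**Key words.** pairwise comparisons, Bradley-Terry-Luce model, maximum likelihood, $\ell_1$ constraint, one-bit matrix completion

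**1. Introduction.** Ratings of players or products must often be inferred from a limited record of wins and losses. Suppose that $n\ge2$ items have ratings $\boldsymbol r\in\mathbb R^n$, and that the chance that item $i$ beats item $j$ depends on the difference $M_{ij}=r_i-r_j$. Massimino and Davenport [6] estimate $\boldsymbol M$ by maximizing the likelihood over nonnegative ratings with sum at most $\rho$. Their main theorem bounds the mean squared error after $m$ random comparisons by a constant times $\rho/\sqrt m$. Its proof uses the empirical process and random matrix tools of one-bit matrix completion [2].

We show that the $\ell_1$ constraint makes these tools unnecessary. One correction is required: the constant must be allowed to depend on $\rho$ when $\rho$ is large, since otherwise no estimator satisfies the bound.

We begin by recalling the theorem and locating this dependence. Section 3 contains the entire proof of the corrected theorem, and Section 4 relates it to earlier work. Section 5, which is not needed for that proof, determines when the correction can be omitted.

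**2. The Model and the Original Guarantee.** Let $f(x)=(1+e^{-x})^{-1}$, and assume that $\boldsymbol r$ lies in

$$G=\{\boldsymbol x\in\mathbb R^n: x_i\ge0\text{ for all } i,\ \|\boldsymbol x\|_1\le\rho\}.$$

A collection $\Omega$ of $m$ unordered pairs of distinct items is drawn uniformly at random. The theorem in [6] takes $\Omega$ to be a *set*, drawn without replacement. The discussion preceding it also permits repeated pairs, so we treat *multisets*, drawn with replacement, as well. Given $\Omega$, the outcomes are independent, and $i$ beats $j$ with probability $f(M_{ij})$.

Let $\boldsymbol u_1,\dots,\boldsymbol u_n$ be the standard basis, and put $\boldsymbol a_k=\boldsymbol u_i-\boldsymbol u_j$ if $i$ beats $j$ in the $k$th comparison. The estimator of [6] is

$$\widehat{\boldsymbol r}\in\arg\max_{\boldsymbol x\in G}F(\boldsymbol x),\qquad F(\boldsymbol x)=\sum_{k=1}^m\log f(\boldsymbol a_k^T\boldsymbol x),\tag{2.1}$$

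with $\widehat M_{ij}=\widehat r_i-\widehat r_j$. Theorem 3.1 of [6] asserts that if $m\ge2n\log n$, then with probability at least $1-C_1/n$,

$$\mathcal E:=\frac1{\binom n2}\|\boldsymbol M-\widehat{\boldsymbol M}\|_F^2\le C_2\frac{\rho}{\sqrt m}.\tag{2.2}$$

Both constants are described there as absolute. However, $C_2$ is a multiple of the constant $C$ in [6, (3.5)], which bounds the squared error by $C$ times a sum of Kullback-Leibler divergences. For $\rho\ge1$, take $\boldsymbol r=\rho\boldsymbol u_1$ and $\widehat{\boldsymbol r}=(\rho-1)\boldsymbol u_1$. Each nonzero squared error equals $1$, while the corresponding divergence is at most $e^{1-\rho}/2$, so $C\ge2e^{\rho-1}$.

The argument of [6] therefore gives (2.2) with $C_1$ absolute and $C_2$ of order $e^\rho$. The same exponential factor appears explicitly in [2, Theorem 1 and Remark 1]. Lemma 5.2 below shows that some dependence on $\rho$ is unavoidable.

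**3. A Direct Approach.** Throughout we write $\boldsymbol\delta=\widehat{\boldsymbol r}-\boldsymbol r$, so that $\|\boldsymbol\delta\|_1\le2\rho$. When $\Omega$ is a set, we only need to know that $\widehat{\boldsymbol r}$ is feasible.

THEOREM 3.1. *Any $\boldsymbol r,\widehat{\boldsymbol r}\in G$ satisfy $\mathcal E\le8\rho^2/(n-1)$. In particular, if $\Omega$ is a set, then (2.2) holds with probability one and $C_2=8\rho$.*

*Proof.* Since $\boldsymbol r^T\widehat{\boldsymbol r}\ge0$,

$$\|\boldsymbol M-\widehat{\boldsymbol M}\|_F^2=2n\|\boldsymbol\delta\|_2^2-2\Big(\sum_i\delta_i\Big)^2\le2n\left(\|\boldsymbol r\|_2^2+\|\widehat{\boldsymbol r}\|_2^2\right)\le4n\rho^2.$$

Divide by $\binom n2$, and note that a set has $m\le\binom n2\le(n-1)^2$. ∎

This replaces $e^\rho$ by $8\rho$, and Lemma 5.2 shows that linear growth in $\rho$ is optimal. By using the likelihood, we can also allow repeated pairs and obtain a faster rate. Define

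$$T=\tfrac12\log(n/\log n)>0.$$

THEOREM 3.2. *Let $\Omega$ be a uniformly random set or multiset of $m\ge n\log n$ pairs, and let $\boldsymbol r\in G$. With probability at least $1-3/n$, every solution of (2.1) satisfies*

$$\mathcal E\le200\,\rho e^{\rho}\sqrt{\frac{\log n}{nm}}.$$

*Thus (2.2) holds with $C_2=200e^{\rho-T}$. For $\rho\le T$, it holds with the absolute constants $C_1=3$ and $C_2=200$.*

*Proof.* Set

$$\boldsymbol g=\nabla F(\boldsymbol r)=\sum_kf(-\boldsymbol a_k^T\boldsymbol r)\,\boldsymbol a_k,\qquad \boldsymbol L=\sum_k\boldsymbol a_k\boldsymbol a_k^T,\qquad t=5\sqrt{\frac{m\log n}{n}}.$$

For a given pair $\{i,j\}$, the two outcomes contribute $\pm f(M_{ij})f(M_{ji})(\boldsymbol u_i-\boldsymbol u_j)$ to the mean of a summand of $\boldsymbol g$. Hence $\mathbb E\boldsymbol g=\boldsymbol 0$. By Lemma 3.3 below, with probability at least $1-3/n$, all entries of $\boldsymbol g$ and $\boldsymbol L-\mathbb E\boldsymbol L$ lie in $[-t,t]$. On this event, because each pair is uniformly distributed,

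$$\frac m2\,\mathcal E=\boldsymbol\delta^T(\mathbb E\boldsymbol L)\boldsymbol\delta\le\boldsymbol\delta^T\boldsymbol L\boldsymbol\delta+t\|\boldsymbol\delta\|_1^2\le\boldsymbol\delta^T\boldsymbol L\boldsymbol\delta+4\rho^2t.\tag{3.1}$$

For $\boldsymbol x\in G$ we have $|\boldsymbol a_k^T\boldsymbol x|\le\rho$, and for $|s|\le\rho$ we have $(\log f)''(s)=-(2+e^s+e^{-s})^{-1}\le-1/(4e^\rho)$. Taylor's theorem therefore gives

$$0\le F(\widehat{\boldsymbol r})-F(\boldsymbol r)\le\boldsymbol g^T\boldsymbol\delta-\frac{\boldsymbol\delta^T\boldsymbol L\boldsymbol\delta}{8e^\rho}\le2\rho t-\frac{\boldsymbol\delta^T\boldsymbol L\boldsymbol\delta}{8e^\rho}.\tag{3.2}$$

Together these yield $\frac m2\mathcal E\le16\rho e^\rho t+4\rho^2t\le20\rho e^\rho t$, which is the stated bound. ∎

LEMMA 3.3. *With probability at least $1-3/n$, every entry of $\boldsymbol g$ and of $\boldsymbol L$ is within $t$ of its mean.*

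*Proof.* Each entry, and its negative, is a sum $S$ with one term per comparison. The terms are distributed like a single variable $Z\in[-1,1]$, which vanishes unless one particular item takes part. Thus $\mathbb EZ^2\le2/n$. Put $\lambda=\sqrt{(n\log n)/m}\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{\lambda S}\le\left(\mathbb Ee^{\lambda Z}\right)^m\le\exp\left(\lambda\mathbb ES+2m\lambda^2/n\right)=n^2e^{\lambda\mathbb ES}.$$

For a multiset, the first step is an equality by independence. For a set, it is Maclaurin's inequality [5] applied to the numbers $\mathbb E[e^{\lambda Z}\mid\text{the pair is }\{i,j\}]$. (That inequality says that the average product over all $m$-element subsets of a list of positive numbers is at most the $m$th power of the mean of the list.)

Markov's inequality now gives $P(S-\mathbb ES>t)\le n^2e^{-\lambda t}=n^{-3}$. As $\boldsymbol L$ is symmetric, there are $2n+n(n+1)\le3n^2$ sums to consider, and a union bound finishes the proof. ∎

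**4. Connection to Previous Analyses.** The proof outlined in [6] bounds $F-\mathbb EF$ uniformly over $G$. Following [2], it takes moments of order $\log n$, applies symmetrization and contraction, and uses nuclear norm duality to reach the spectral norm of a random matrix. It then needs a moment bound for that norm and a conversion from divergence to squared error. None of these steps occurs in Section 3. Indeed, Theorem 3.1 shows that for sets and fixed $\rho$, the rate in (2.2) comes from the diameter of $G$ alone.

The Taylor step in (3.2) is standard for the Bradley-Terry-Luce model; see Negahban, Oh, and Shah [7], Hajek, Oh, and Xu [4], and Shah et al. [8]. These works treat estimators without an $\ell_1$ constraint and obtain errors decaying like $1/m$, which is better when $m$ is very large. They require concentration of the whole gradient vector and, for random pairs, a lower bound on the spectral gap of $\boldsymbol L$. Here single entries suffice, and no eigenvalue is estimated.

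Pairing entrywise deviations with an $\ell_1$ bound is an idea from the analysis of the lasso, found in Greenshtein and Ritov [3]. The closest model for Theorem 3.2 is Chatterjee's proof for linear regression [1], which we have adapted using the fact that an item enters a comparison with probability only $2/n$. Related rates for $\ell_1$-regularized preference learning appear in [9]. Finally, Lemma 5.2 below quantifies a known obstruction: the rating of an undefeated item cannot be estimated (see [4, Section 1.1] and [8, Appendix G]).

**5. When the Constants Are Absolute.** Theorem 3.2 gives absolute constants for $\rho$ up to roughly $\frac12\log n$. We now show that this is the correct threshold, and identify the second-order term.

THEOREM 5.1. *Let $\Omega$ be a set, and let $\rho=\rho_n$ be any positive sequence. The assertion (2.2) holds with $C_1$ and $C_2$ independent of $n$, $m$, and $\boldsymbol r$ if and only if, for some constant $K\ge0$ and all $n\ge2$,*

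$$\rho_n\le\tfrac12\log n+K\sqrt{\log n}.\tag{5.1}$$

*Proof.* Assume (5.1). By Theorem 3.2 we may suppose that $\rho>T$. The inequality $\log y\le\sqrt y$ gives $T\ge\frac14\log n$ and $\rho-T\le(K+1)\sqrt{\log n}$. Hence $(\rho-T)^2\le4(K+1)^2\rho$. Since $n\ge\sqrt m$, Lemma 5.4 gives (2.2) with $C_1=3$ and $C_2=360+896(K+1)^2$.

If (5.1) fails, then $K_n=(\rho_n-\frac12\log n)/\sqrt{\log n}$ tends to infinity along a subsequence. Take $n$ large in this subsequence and $m=\binom n2$, so that $m\ge2n\log n$ and $\sqrt m\ge n/2$. Apply Lemma 5.2 if $\rho\ge4\log n$, and Lemma 5.3 otherwise. For some $\boldsymbol r\in G$, with probability at least $1/20$,

$$\mathcal E\ge\min\left\{\frac{\log n}{2},\frac{K_n^2}{8}\right\}\frac{\rho}{\sqrt m}.$$

This contradicts (2.2) for any fixed $C_1$ and $C_2$. ∎

LEMMA 5.2. *Suppose that $\rho\ge2\log m$. For any estimator, there is an $\boldsymbol r\in G$ such that $\mathcal E\ge\rho^2/(4n)$ with probability at least $\frac12-\frac1n$.*

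*Proof.* Generate data for the ratings $\rho\boldsymbol u_1$ and $\frac\rho2\boldsymbol u_1$ using the same $\Omega$ and the same independent uniform variables $U_k\in[0,1]$. If the $k$th pair is $i<j$, let $i$ win when $U_k\le f(M_{ij})$. The two data sets differ only if some comparison involving item 1 has $U_k>f(\rho/2)$. This has probability at most $(2m/n)e^{-\rho/2}\le2/n$.

When the data agree, so do the estimates. The squared distance between the two true matrices, divided by $\binom n2$, is $\rho^2/n$. By the triangle inequality, at least one of the two errors is then at least $\rho^2/(4n)$. The probabilities of these two events therefore sum to at least $1-2/n$. ∎

LEMMA 5.3. *Let $n$ be sufficiently large, let every pair be compared once, and let $\boldsymbol r=\rho\boldsymbol u_1$ with $1+\frac12\log n\le\rho\le4\log n$. With probability at least $1/20$, every solution of (2.1) satisfies*

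$$\mathcal E\ge\frac4n\left(\rho-\tfrac12\log n-1\right)^2.$$

*Proof.* Let $W_i$ count the wins of item $i$, and put $I=\{i\ge2:W_i\ge(n+\sqrt n)/2\}$. Each item $i\ge2$ plays $n-2$ fair matches, so the central limit theorem gives $\mathbb E|I|\ge0.15n$ for large $n$. As $|I|\le n$, we have $|I|\ge n/10$ with probability at least $1/20$. On this event, some $i\in I$ has $\widehat r_i\le10\rho/n$.

For every item $l$ we have $\partial_lF(\boldsymbol x)=W_l-\sum_{j\ne l}f(x_l-x_j)$. Using $0\le f'\le\frac14$, we obtain

$$\partial_iF(\widehat{\boldsymbol r})\ge\frac{n+\sqrt n}2-n\left(\frac12+\frac{\widehat r_i}4\right)\ge\frac{\sqrt n-5\rho}2,$$

$$\partial_1F(\widehat{\boldsymbol r})\le\sum_{j\ne1}f(\widehat r_j-\widehat r_1)\le ne^{-\widehat r_1}+\frac\rho4.$$

If $\widehat r_1>0$, then moving mass from item 1 to item $i$ is feasible, so $\partial_iF(\widehat{\boldsymbol r})\le\partial_1F(\widehat{\boldsymbol r})$. For large $n$ this forces $ne^{-\widehat r_1}\ge\sqrt n/2-3\rho\ge\sqrt n/e$. Thus $\widehat r_1\le\frac12\log n+1$, which also holds if $\widehat r_1=0$.

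It follows that $M_{1j}-\widehat M_{1j}\ge\rho-\frac12\log n-1$ for all $j\ne1$. Summing squares over the first row and column proves the lemma. ∎

LEMMA 5.4. *Under the hypotheses of Theorem 3.2, if $\rho>T$, then with probability at least $1-3/n$,*

$$\mathcal E\le360\frac{\rho}{\sqrt m}+224\frac{(\rho-T)^2}n.$$

*Proof.* If $\rho\ge2T$, then Theorem 3.1 gives $\mathcal E\le64(\rho-T)^2/n$. So assume that $\rho<2T$, which implies $\rho\le e^T$, and work on the event of Lemma 3.3.

Let $\ell_k$ be the length of the part of the interval between $\boldsymbol a_k^T\boldsymbol r$ and $\boldsymbol a_k^T\widehat{\boldsymbol r}$ that lies in $[-T,T]$. The function $(\log f)''$ is negative everywhere and at most $-1/(4e^T)$ on $[-T,T]$. Repeating (3.2) with the integral form of the remainder therefore gives $\sum_k\ell_k^2\le16\rho e^Tt$.

Each of $\boldsymbol r$ and $\widehat{\boldsymbol r}$ has at most one coordinate above $T$. The corresponding items take part in at most $2\max_iL_{ii}\le2(2m/n+t)\le14m/n$ comparisons. For these comparisons $|\boldsymbol a_k^T\boldsymbol\delta|\le\ell_k+2(\rho-T)$, and for all others $|\boldsymbol a_k^T\boldsymbol\delta|=\ell_k$. Hence

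$$\boldsymbol\delta^T\boldsymbol L\boldsymbol\delta\le32\rho e^Tt+112(\rho-T)^2\frac mn.$$

Substitute this into (3.1), and use $\rho\le e^T$ and $e^Tt=5\sqrt m$. ∎

**6. Conclusion.** For distinct pairs, the guarantee of [6] follows from the diameter of the feasible set, with the optimal linear dependence of $C_2$ on $\rho$. Taylor's theorem and one scalar tail bound give a sharper rate, with or without repeated pairs. The claim of absolute constants fails for unrestricted $\rho$. For distinct pairs it holds precisely when $\rho\le\frac12\log n+O(\sqrt{\log n})$.

These arguments rely on the $\ell_1$ constraint, which forces most ratings to be near zero. It would be interesting to know whether an equally short analysis is possible when the ratings are only bounded individually.

## REFERENCES

[1] S. Chatterjee, *Assumptionless consistency of the Lasso*, arXiv:1303.5817, (2013).

[2] M. Davenport, Y. Plan, E. van den Berg, and M. Wootters, *1-bit matrix completion*, arXiv:1209.3672, (2012, revised 2014).

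[3] E. Greenshtein and Y. Ritov, *Persistence in high-dimensional linear predictor selection and the virtue of overparametrization*, Bernoulli, 10 (2004), pp. 971–988.

[4] B. Hajek, S. Oh, and J. Xu, *Minimax-optimal inference from partial rankings*, arXiv:1406.5638, (2014).

[5] G. Hardy, J. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[6] A. Massimino and M. Davenport, *One-bit matrix completion for pairwise comparison matrices*, (2013).

[7] S. Negahban, S. Oh, and D. Shah, *Rank Centrality: Ranking from pairwise comparisons*, Oper. Res., 65 (2017), pp. 266–287.

[8] N. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. Wainwright, *Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence*, arXiv:1505.01462, (2015).

[9] Y. Yao, L. He, and M. Gastpar, *Leveraging sparsity for sample-efficient preference learning: A theoretical perspective*, arXiv:2501.18282, (2025).
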